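# How much smoothness is needed to learn multi-ridge functions from point queries?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much regularity is needed to learn a multi-ridge function $f(x)=g(Ax)$, $A\in\mathbb R^{k\times d}$, from exact values on the unit ball. Tyagi and Cevher gave a polynomial scheme for $C^2$ profiles $g$ whose gradients have a second-moment matrix with smallest eigenvalue at least $\alpha$. They asked about $C^r$ profiles with $0<r<2$, and about lower bounds. We show that their conditioning assumption stops working at $r=1$. If only $g$ and $\nabla g$ are bounded, no randomized adaptive algorithm with a finite budget recovers the row space of $A$, even for $C^\infty$ profiles with nearly maximal $\alpha$. Uniform approximation then suffers from the curse of dimensionality. This is one side of a dichotomy for classes of Lipschitz profiles. On the other side, where the assumption survives uniform limits, $O(kd+\alpha^{-1}\log 2k)$ queries recover the row space to any accuracy. For $1<r\le2$ and $e^{-d^{1/4}}\le\alpha\le c/d$, we determine the optimal number of queries up to absolute constants.

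## 1. Introduction

Approximating a smooth function of $d$ variables from its values generally takes exponentially many queries in $d$. Tractability therefore depends on structure. A well-studied structure is that of a *multi-ridge function*
$$f(x)=g(Ax),\qquad A\in\mathbb R^{k\times d},\quad k\ll d,$$
where both the matrix $A$ and the *profile* $g$ are unknown. The gradients of $f$ lie in the row space of $A$. One can therefore estimate this space by finite differences and then approximate a function of $k$ variables.

This works only if the gradients at typical points span the row space. Following Fornasier, Schnass and Vybíral [9], Tyagi and Cevher [16] assume that their second-moment matrix has $k$-th eigenvalue at least $\alpha$. For $C^2$ profiles and arbitrary $A$, they recover the row space by low-rank methods from
$$O\big(k^2d\,\alpha^{-1}\log 2k+k^3\alpha^{-2}\log^2 2k\big)$$
queries. They leave open both the case of $C^r$ profiles with $0<r<2$ and the question of minimax lower bounds. We address the two questions for exact queries.

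**Previous work.** One line of work treats exact or nearly exact values. Cohen et al. [3] consider $k=1$ with a stochastic direction, and [9] considers matrices with compressible rows. Mayer, Ullrich and Vybíral [13] prove the curse of dimensionality on the ball when no nondegeneracy is assumed. They also show that $d+1$ queries find the direction if $k=1$, $r>1$ and $|g'(0)|$ is bounded below. Doerr and Mayer [7] prove a curse on the cube, and Zaitseva, Malykhin and Ryutin [17] treat analytic profiles. For sums of ridge functions and fixed $k$, Fornasier, Vybíral and Daubechies [10] use $O(d/\alpha)$ queries. The hard profiles behind the known curses vanish wherever the algorithm is likely to look. The conditioning assumption was introduced to exclude such profiles.

A second line allows noise or misspecification. Diakonikolas et al. [5] learn nonsmooth multi-index models in Gaussian mean square by smoothing, at a cost that grows with the accuracy. Rajaraman et al. [14] study ridge functions with a known profile under Gaussian noise. Diakonikolas, Kane and Ma [6] prove a query lower bound for a single ReLU that is active with small probability.

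**Our contributions.** First, we prove that the conditioning assumption fails for $r\le1$ (Theorem 3). For $k=1$ we may require $|g'|\le1$ and $\alpha=0.99$. One gradient at a random point then reveals the direction with probability $0.99$, yet no finite number of exact values does. The proof constructs a small random ridge function that acts as observation noise without revealing its own direction.

Second, we identify the parameter that governs the problem: the infimum $\bar\alpha$ of the conditioning over the *uniform closure* of the class of profiles. If $\bar\alpha>0$, Lipschitz continuity suffices, and the cost of recovering the row space does not depend on the accuracy (Theorem 1). If $\bar\alpha=0$, recovery is impossible once arbitrarily small smooth perturbations are allowed (Theorem 2).

Third, we prove matching lower bounds for $1\le r\le2$ (Theorem 4). At the smoothness used in [16], the optimal number of queries is of order
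$$kd+\frac{\log 2k}{\alpha d\,\log(e+1/(\alpha d))}.$$
Below the Lipschitz class, the cost can depend on the accuracy even for monotone profiles (Proposition 1).

Several ingredients come from elsewhere. Hiding a scale by drawing its logarithm uniformly is a device from conditional-sampling lower bounds [1]. That Lipschitz functions are nearly affine at most scales is Dorronsoro's principle [8]. Randomized finite differences for convex Lipschitz functions appear in [12]. Keiper [11] computes successive gradients in the orthogonal complement of the earlier ones. Hiding a bump in a spherical cap goes back to [9].

**Notation.** $B^d$ is the closed Euclidean unit ball, and $\mu$ is the uniform measure on $\mathbb S^{d-1}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $P_W$ for the orthogonal projection onto $W$, and TV for total variation distance. The constants $c,C>0$ are absolute unless a subscript names a parameter. For $\xi$ uniform on $\mathbb S^{m-1}$, $m\ge3$, and $0\le t\le1$, we use the standard estimates
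$$\mathbb P(|\xi_1|\le t)\le t\sqrt m,\qquad \mathbb P(|\xi_1|\ge t)\le(1-t^2)^{(m-1)/2}.\tag{1.1}$$

## 2. Setup and Assumptions

**Problem statement.** Let $1\le k\le d-2$ and $AA^T=I_k$, and let $V$ be the row space of $A$. An algorithm with budget $n$ draws a random seed and queries $f=g(A\,\cdot)$ at $x_1,\dots,x_n\in B^d$. Each query is a Borel function of the seed and the earlier answers, which are exact real numbers. The seed and the answers form the *transcript* $T$.

For a nonempty class $\mathcal G$ of profiles, $N_{\rm sub}(\mathcal G,\theta)$ is the least budget needed to output a $k$-dimensional space $W$ with $\|P_W-P_V\|\le\theta$. Similarly, $N_{\rm app}(\mathcal G,\delta)$ is the least budget needed to output $\hat f$ with $\|f-\hat f\|_\infty\le\delta$. In both cases the algorithm must succeed with probability at least $2/3$ for every $g\in\mathcal G$ and every $A$.

**Assumptions.** Let $\mathcal L^1$ be the set of $1$-Lipschitz functions $g:B^k\to[-1,1]$. For $1<r\le2$, let $\mathcal L^r$ consist of the differentiable $g\in\mathcal L^1$ with
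$$|\nabla g(y)-\nabla g(y')|\le|y-y'|^{r-1}.$$
A profile whose partial derivatives up to order two are bounded by $C_2$, as in [16], lies in $\mathcal L^2$ after division by $kC_2$.

**The Ansatz and its closure.** Let $\mu_k$ be the law of $A\xi$ for $\xi\sim\mu$. Its density is proportional to $(1-|y|^2)^{(d-k-2)/2}$. Put
$$H^g=\int\nabla g\,\nabla g^T\,d\mu_k,\qquad \alpha(g)=\lambda_{\min}(H^g).$$
Thus $\alpha(g)$ is the $k$-th eigenvalue of $H^f=\int\nabla f\,\nabla f^Td\mu$. On $\mathcal L^1$ it is at most $1/k$. The Ansatz of [9, 16] defines the classes
$$\mathcal L^r_\alpha=\{g\in\mathcal L^r:\alpha(g)\ge\alpha\}.$$
For $\mathcal G\subset\mathcal L^1$ with uniform closure $\overline{\mathcal G}$, we define
$$\bar\alpha(\mathcal G)=\inf\{\alpha(g):g\in\overline{\mathcal G}\}.$$
Appendix A proves the following facts.

**Lemma 1.** *Let $\mathcal G\subset\mathcal L^1$.*

1. *$\bar\alpha(\mathcal G)=0$ if and only if some profile in $\overline{\mathcal G}$ is constant along a direction.*
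2. *If $\bar\alpha(\mathcal G)\ge\alpha>0$, there is $s_0\in(0,1/2]$ such that every $g\in\mathcal L^1$ within uniform distance $2s_0$ of $\mathcal G$ has $\alpha(g)\ge\alpha/2$.*
3. *For $r>1$ the class $\mathcal L^r_\alpha$ is closed, so $\bar\alpha(\mathcal L^r_\alpha)\ge\alpha$.*

Our bounds are expressed through
$$L(\alpha)=\log\Big(e+\frac1{\alpha d^{r-1}}\Big),\qquad p_r(\alpha)=\alpha\,\big(d\,L(\alpha)\big)^{r-1}.$$
In particular, $p_1(\alpha)=\alpha$.

## 3. Oracle-based Learning of Lipschitz Multi-Ridge Functions

In this section $1\le r\le2$, $g\in\mathcal G\subset\mathcal L^r$ and $\bar\alpha(\mathcal G)\ge\alpha>0$. We fix $s_0$ as in Lemma 1.

### 3.1. Observation model

For unit vectors $\xi,\phi$ and $0<s\le s_0$, two queries give
$$\Delta_s(\xi,\phi)=\frac{f((1-s_0)\xi+s\phi)-f((1-s_0)\xi)}{s}.$$
Fix a smooth probability density $\rho$ supported in $B^k$, and let $g_s=g*s^{-k}\rho(\cdot/s)$. We compare $\Delta_s$ with the smoothed gradient
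$$\Gamma_s(\xi)=A^T\nabla g_s\big((1-s_0)A\xi\big)\in V.$$
The profile $g_s((1-s_0)\,\cdot)$ belongs to $\mathcal L^1$ and is within $2s_0$ of $g$. Hence
$$|\Gamma_s|\le1,\qquad \int\Gamma_s\Gamma_s^T\,d\mu\succeq\frac\alpha2P_V.\tag{3.1}$$
Taylor's formula gives no useful error bound when $r=1$. A random step size takes its place, as proved in Appendix B.

**Lemma 2.** *There is $K=K(d,k)$ such that, for $s=2^{-i}s_0$ with $i$ uniform on $\{1,\dots,I\}$,*
$$\mathbb E_s\sup_{|\phi|=1}\int|\Delta_s(\xi,\phi)-\phi\cdot\Gamma_s(\xi)|^2\,d\mu(\xi)\le K/I.$$

The next lemma, proved in Appendix C, bounds the chance that a sampling center supplies a new direction.

**Lemma 3.** *Let $\psi:\mathbb S^{d-1}\to[0,1]$ be continuous, with $\int\psi^2d\mu\ge\sigma>0$. If $r>1$, assume also that $|\psi(\xi)-\psi(\xi')|\le|\xi-\xi'|^{r-1}$. Then*
$$\mu(\psi>\sqrt\sigma/2)\ge c\min\{1,p_r(\sigma)\}.$$

### 3.2. The learning scheme

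The scheme tests each center with two queries. It computes a full difference gradient at most $k$ times. The parameters $I$ and $m_{\mathcal X}$ are set in Appendix D.

**Algorithm 1** (Estimating the row space).

1. Draw $s$ as in Lemma 2. Set $W=\{0\}$ and $\tau=\frac1{12}\sqrt{\alpha/d}$.
2. Draw $\xi\sim\mu$ and, independently, a uniformly random orthonormal basis $\phi_1,\phi_2,\dots$ of $W^\perp$.
3. If $|\Delta_s(\xi,\phi_1)|\ge\tau$, compute $z=\sum_i\Delta_s(\xi,\phi_i)\phi_i$ and replace $W$ by $W\oplus\mathbb Rz$.
4. Repeat Steps 2–3 until $\dim W=k$, for at most $m_{\mathcal X}$ rounds.

**Theorem 1** (Approximation theorem). *Let $1\le r\le2$, $\mathcal G\subset\mathcal L^r$ and $\bar\alpha(\mathcal G)\ge\alpha>0$. For all $\theta,\delta\in(0,1)$,*
$$N_{\rm sub}(\mathcal G,\theta)\le C\Big(kd+\frac{\log2k}{p_r(\alpha)}\Big),\qquad N_{\rm app}(\mathcal G,\delta)\le C\Big(kd+\frac{\log2k}{p_r(\alpha)}\Big)+C_k\delta^{-k/r}.$$
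*The row space can also be recovered from $C(kd+d^{2-r}\alpha^{-1}\log2k)$ non-adaptive queries.*

The proof is in Appendix D. The numbers $s_0$ and $\theta$ affect the step size, which may be extremely small, but not the number of queries.

## 4. Analysis of the Limits of Oracle-based Learning

A fast oscillation of tiny amplitude satisfies the Ansatz, and any observation noise would hide it. An exact oracle, however, reveals the amplitude, and the algorithm can shrink its step accordingly. We must therefore build the noise into the profile. That noise is itself a multi-ridge function, so we must also keep it from revealing $A$.

### 4.1. Multiscale masks

Fix a budget $n\ge1$ and $0<\gamma<1/d$, and let $J=\lceil n!/\gamma\rceil$. Let $\chi:\mathbb R^k\to[0,1]$ be smooth, compactly supported in $(0,1)^k$, and equal to $1$ on a set of volume at least $1-\gamma$. Given positive numbers $b_\ell,\epsilon_\ell$, define the *mask*
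$$h=\sum_{\ell=1}^n\epsilon_\ell Z_\ell,\qquad Z_\ell(y)=\sum_{z\in\mathbb Z^k}\zeta_{\ell,z}\,\chi\Big(\frac y{w_\ell}+U_\ell-z\Big),\qquad w_\ell=b_\ell\gamma^{3j_\ell}.$$
Here $j_\ell$, $U_\ell$ and $\zeta_{\ell,z}$ are independent, and uniform on $\{1,\dots,J\}$, $[0,1)^k$ and $[-1,1]$ respectively.

The *cell* of $y$ at level $\ell$ is $z=\lfloor y/w_\ell+U_\ell\rfloor$. We say that $y$ lies on the *plateau* of this cell if the corresponding value of $\chi$ is $1$.

Let $A$ be a random row-orthonormal matrix, independent of the mask and the seed, such that
$$\mathbb P(|Av|\le\gamma|v|)\le\gamma\sqrt d\qquad\text{for all }v\ne0.\tag{4.1}$$
The first lemma says that the mask does not reveal $A$. The second says that it hides every sufficiently small perturbation. They are proved in Appendices E and F.

**Lemma 4.** *For any $b_\ell,\epsilon_\ell>0$ and any algorithm with budget $n$ run on $h(A\,\cdot)$, there is a law $Q$ on transcripts such that*
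$$\mathrm{TV}\big(\mathrm{Law}(A,T),\ \mathrm{Law}(A)\otimes Q\big)\le4n^3d\gamma.$$

**Lemma 5.** *Fix an algorithm with budget $n$, an integer $R\ge1$ and $\kappa>0$. One can choose $b_\ell,\epsilon_\ell$ and $\eta>0$ with the following properties. Every realization of the mask has $\|h\|_{C^R}\le\kappa$. For every continuous $u$ with $\|u\|_\infty\le\eta$, the laws of $(A,T)$ under $h(A\,\cdot)$ and $(h+u)(A\,\cdot)$ are within $3n^2\gamma$ in total variation.*

Here $\|h\|_{C^R}$ is the supremum of the operator norms of the derivatives of orders $0,\dots,R$.

### 4.2. Approximation of $A$

Write $\mathcal G^{R,\kappa}=\{g+h:g\in\mathcal G,\ h\in C^\infty,\ \|h\|_{C^R}\le\kappa\}$.

**Theorem 2** (Dichotomy). *Let $\mathcal G\subset\mathcal L^1$ and $R\ge1$.*

1. *If $\bar\alpha(\mathcal G)>0$, then for all sufficiently small $\kappa$ and all $\theta\in(0,1)$,*
$$N_{\rm sub}(\mathcal G^{R,\kappa},\theta)\le C\Big(kd+\frac{\log2k}{\bar\alpha(\mathcal G)}\Big).$$
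2. *If $\bar\alpha(\mathcal G)=0$, then $N_{\rm sub}(\mathcal G^{R,\kappa},1/4)=\infty$ for every $\kappa>0$.*

The perturbations cannot be omitted in part 2. The profiles $t\mapsto\lambda t$ with $0<\lambda\le1$ have $\bar\alpha=0$, but $d$ queries determine their direction.

### 4.3. Approximation of $f$

For the class defined by the Ansatz itself, no enlargement is needed.

**Theorem 3** (Failure of the Ansatz at $r=1$). *Let $\mathcal S_\alpha=\mathcal L^1_\alpha\cap C^\infty$.*

1. *For every $0<\alpha<1/k$, we have $N_{\rm sub}(\mathcal S_\alpha,1/4)=\infty$.*
2. *For $0<\alpha\le1/(2k)$ and $0<\delta<1/4$,*
$$N_{\rm app}(\mathcal S_\alpha,\delta)\ge\tfrac23\,(4\delta)^{-(d-1)/2}.$$

Theorems 2 and 3 are proved in Appendix G. Functions in $\mathcal L^1$ are $r$-Hölder with constant $2$ for every $r<1$, so Theorem 3 covers the whole range $0<r\le1$. For comparison, $(C/\delta)^d$ queries approximate any $1$-Lipschitz function on $B^d$, with no ridge structure at all.

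**Remark 1.** (i) No algorithm with a finite budget adapts to an unknown $r>1$. Each $\mathcal L^r_\alpha$ has $N_{\rm sub}\le C(kd+\alpha^{-1}\log2k)$. But if $g\in\mathcal S_{9\alpha}$, then $g/3\in\mathcal L^r_\alpha$ for $r$ close enough to $1$. So for $\alpha<1/(9k)$, the union over $r>1$ has infinite complexity.

(ii) For $k=1$, the proof also works with a trapezoid for $\chi$, a triangle wave for the oscillation and a ramp for the bump. The hard profiles are then piecewise linear. Thus the hypothesis of $C^2$ regularity "almost everywhere" in the abstract of [16] cannot be read as allowing arbitrarily many kinks. The theorems of [16] assume $C^2$ regularity everywhere and are unaffected.

## 5. Information Complexity of Oracle-based Learning

### 5.1. Function classes for $1\le r\le2$

The next theorem, proved in Appendix H, shows that Theorem 1 is sharp.

**Theorem 4.** *Let $d\ge C$, $k\le d/100$, $1\le r\le2$ and $e^{-d^{1/4}}\le\alpha\le c/d$. There is a closed class $\mathcal G\subset\mathcal L^r_\alpha$ such that, for $\theta\le1/4$ and $\delta\le c$,*
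$$N_{\rm sub}(\mathcal G,\theta)\ge c\Big(kd+\frac{\log2k}{p_r(\alpha)}\Big),\qquad N_{\rm app}(\mathcal G,\delta)\ge c\Big(kd+\frac{\log2k}{p_r(\alpha)}\Big)+c_k\delta^{-k/r}.$$
*Non-adaptive recovery of the row space needs at least $c\big(kd+d/(L(\alpha)p_r(\alpha))\big)$ queries.*

For $r>1$ this determines the complexity of $\mathcal L^r_\alpha$ itself. For $r=1$ it determines the worst case among closed subclasses.

When $r=2$ and $k\ge2$, the restriction $\alpha\le c/d$ is necessary up to the constant. Indeed, some unit $v\in V$ has $\int v\cdot\nabla f\,d\mu=0$, and the Poincaré inequality on the sphere then gives $\alpha(g)\le1/(d-1)$.

Table 1 compares the bounds at the scalings of $\alpha$ that arise in [16].

| Method | $\alpha=c/d$ | $\alpha=d^{-2}$ | $\alpha=d^{-M}$, $M\ge3$ |
|---|---|---|---|
| Low-rank recovery [16] | $O(d^2)$ | $O(d^4)$ | $O(d^{2M})$ |
| Full gradients, as in [10] | $O(d^2)$ | $O(d^3)$ | $O(d^{M+1})$ |
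| Best non-adaptive | $\Theta(d)$ | $\tilde\Theta(d^2)$ | $\tilde\Theta(d^M)$ |
| Best adaptive | $\Theta(d)$ | $\Theta(d)$ | $\Theta(d^{M-1}/\log d)$ |

*Table 1. Queries for recovering the row space when $r=2$ and $k,M$ are fixed. A tilde hides logarithmic factors.*

### 5.2. Function classes for $r<1$

By Lemma 1 and Theorem 1, a closed class of nonconstant univariate $1$-Lipschitz profiles has a cost that is bounded independently of $\theta$. This fails for every Hölder exponent below $1$, as proved in Appendix I.

**Proposition 1.** *Let $k=1$ and $0<r<1$. There is a nondecreasing $r$-Hölder function $F$, with $F(t)-F(0)\ge t^r/2$ on $[0,1]$, such that the closed class $\mathcal G=\{F(\lambda\,\cdot):1/2\le\lambda\le1\}$ satisfies*
$$N_{\rm sub}(\mathcal G,\theta)\ge c_r\,d\log(1/\theta)\qquad\text{for }0<\theta\le1/4.$$

## 6. Conclusions

Under the Ansatz of [16], the $C^2$ assumption can be lowered to any $C^r$ with $r>1$, and no further. At $r=1$, what matters is whether the Ansatz survives uniform limits. When it does, a sequential finite-difference scheme is optimal in the worst case, throughout the range of Theorem 4.

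Our results count exact queries. They do not determine the numerical precision needed at $r=1$, or the sharp complexity outside the range of Theorem 4. A logarithmic gap also remains for non-adaptive sampling.

## References

[1] J. Acharya, C. Canonne, G. Kamath. A chasm between identity and equivalence testing with conditional queries. *Theory Comput.* 14, 2018.

[2] D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 1996.

[3] A. Cohen, I. Daubechies, R. DeVore, G. Kerkyacharian, D. Picard. Capturing ridge functions in high dimensions from point queries. *Constr. Approx.* 35, 2012.

[4] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

[5] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616.

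[6] I. Diakonikolas, D. Kane, M. Ma. Robust regression of general ReLUs with queries. arXiv:2606.11130.

[7] B. Doerr, S. Mayer. The recovery of ridge functions on the hypercube suffers from the curse of dimensionality. arXiv:1903.10223.

[8] J. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95, 1985.

[9] M. Fornasier, K. Schnass, J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. arXiv:1008.3043.

[10] M. Fornasier, J. Vybíral, I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. arXiv:1804.01592.

[11] S. Keiper. Approximation of generalized ridge functions in high dimensions. arXiv:1701.07018.

[12] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

[13] S. Mayer, T. Ullrich, J. Vybíral. Entropy and sampling numbers of classes of ridge functions. arXiv:1311.2005.

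[14] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

[15] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.

[16] H. Tyagi, V. Cevher. Learning non-parametric basis independent models from point queries via low-rank methods. arXiv:1310.1826.

[17] T. Zaitseva, Yu. Malykhin, K. Ryutin. Recovery of regular ridge functions on the ball. arXiv:2102.13203.

## Appendix A. Proof of Lemma 1

The set $\mathcal L^1$ is compact by Arzelà–Ascoli. Suppose that $g_j\to g$ uniformly in $\mathcal L^1$ and that $v_j\to v$ are unit vectors. The bounded functions $v_j\cdot\nabla g_j$ converge to $v\cdot\nabla g$ as distributions, hence weakly in $L^2(\mu_k)$. Taking for $v_j$ a lowest eigenvector of $H^{g_j}$ and passing to subsequences gives
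$$\alpha(g)\le\liminf\alpha(g_j).$$

The infimum defining $\bar\alpha$ is therefore attained. Moreover, $\alpha(g)=0$ means that $v\cdot\nabla g=0$ almost everywhere for some unit $v$. This proves part 1.

If part 2 failed, profiles with $\alpha(g_j)<\alpha/2$ would accumulate at a point of $\overline{\mathcal G}$, contradicting the displayed inequality.

For $r>1$ the gradients are equicontinuous. Uniform convergence of profiles then implies uniform convergence of gradients, which proves part 3. ∎

## Appendix B. Proof of Lemma 2

Extend $g$ by $g(y/|y|)(2-|y|)_+$ for $|y|>1$, so that $\|\nabla g\|_{L^2(\mathbb R^k)}\le C_k$. For $|w|\le1$, let
$$E_{s,w}(y)=\frac{g(y+sw)-g(y)}s-w\cdot\nabla g_s(y).$$
Its Fourier transform is $m(\omega)\hat g(\omega)$, where
$$m(\omega)=\frac{e^{is\omega\cdot w}-1}{s}-i(\omega\cdot w)\hat\rho(s\omega).$$
We have $|e^{it}-1-it|\le t^2/2$, $|1-\hat\rho(\omega)|\le|\omega|$ and $|\hat\rho(\omega)|\le C_k/|\omega|$. Hence, uniformly in $w$,
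$$|m(\omega)|\le C_k|\omega|\min\{s|\omega|,(s|\omega|)^{-1}\}.$$
The squares of these minima sum to at most $3$ over $s=2^{-i}s_0$. Plancherel's theorem gives
$$\sum_{i\ge1}\sup_{|w|\le1}\|E_{2^{-i}s_0,w}\|_{L^2}^2\le C_k.$$
Finally, $\Delta_s(\xi,\phi)-\phi\cdot\Gamma_s(\xi)=E_{s,A\phi}((1-s_0)A\xi)$. The density of $(1-s_0)A\xi$ is bounded in terms of $d$ and $k$, since $k\le d-2$ and $s_0\le1/2$. ∎

## Appendix C. Proof of Lemma 3

Put $\beta=r-1$, $S=\{\psi\le\sqrt\sigma/2\}$ and $q=\mu(S^c)>0$. We may assume $q\le1/2$. Let $D$ be the geodesic distance to $S$. Outside $S$ we have $\psi\le\sqrt\sigma/2+D^\beta$. The inequalities of Minkowski and Hölder give
$$\frac\sigma4\le\int_{S^c}D^{2\beta}d\mu\le q^{1-\beta}\Big(\int D^2d\mu\Big)^\beta.$$

Let $\bar\Phi$ be the standard Gaussian tail, and define $z\ge0$ by $\bar\Phi(z)=q$. The Gaussian isoperimetric inequality on $\mathbb S^{d-1}$ [2] states that
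$$\mu\big(D>u/\sqrt{d-2}\big)\le\bar\Phi(z+u)\qquad(u\ge0).$$
The right side is at most $qe^{-zu-u^2/2}$. Integrating,
$$\int D^2d\mu\le\frac{2q}{(d-2)\max\{1,z^2\}}\le\frac{Cq}{d\log(e/q)}.$$
Thus $q\ge c\nu\log^\beta(e/q)$, where $\nu=\sigma d^\beta$.

If $\nu\ge1$, this gives $q\ge c$. If $\nu<1$ and $q\le\sqrt\nu$, then $\log(e/q)\ge L(\sigma)/2$, and the claim follows. If $\nu<1$ and $q>\sqrt\nu$, use $\sqrt\nu\ge c\nu L(\sigma)$. ∎

## Appendix D. Proof of Theorem 1

Let $\eta=\theta(\tau/3)^k$. Let $\mathcal E$ be the event that
$$|\Delta_s(\xi,\phi_i)-\phi_i\cdot\Gamma_s(\xi)|\le\eta/\sqrt d$$
in every round and for every $i$. Given $s$, the past and the current basis, the center $\xi$ is uniform. Lemma 2 and Markov's inequality give $\mathbb P(\mathcal E^c)\le m_{\mathcal X}d^2K/(I\eta^2)$. We choose $I$ so that this is at most $1/6$.

*Accuracy.* Let $e_j=\|P_{V^\perp}P_W\|$ when $\dim W=j$. On $\mathcal E$, an accepted vector satisfies $|z|\ge\tau$ and $|z-P_{W^\perp}\Gamma_s(\xi)|\le\eta$. Since $\Gamma_s(\xi)\in V$, we have $P_{V^\perp}P_{W^\perp}\Gamma_s=-P_{V^\perp}P_W\Gamma_s$. Therefore
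$$e_{j+1}\le e_j+(e_j+\eta)/\tau.$$
By induction $e_j\le\eta(3/\tau)^j$. If dimension $k$ is reached, then $\|P_W-P_V\|=e_k\le\theta$.

*Number of rounds.* Suppose that $\dim W=j<k$, and let $\psi=|P_{W^\perp}\Gamma_s|$. By (3.1),
$$\int\psi^2d\mu\ge\frac\alpha2\operatorname{tr}(P_{W^\perp}P_V)\ge\frac{(k-j)\alpha}2.$$
For $r>1$, the function $\psi$ inherits the Hölder bound of $\nabla g$.

Call a round *favorable* if $|\phi_1\cdot\Gamma_s(\xi)|\ge2\tau$. By (1.1), we have $|\phi_1\cdot\Gamma_s(\xi)|\ge\psi(\xi)/(2\sqrt d)$ with probability at least $1/2$. By Lemma 3, the round is therefore favorable with conditional probability at least
$$q_j=c\min\{1,p_r((k-j)\alpha/2)\}.$$

Let $n_j$ count the rounds that start in dimension $j$, up to and including the first favorable one, if there is one. Then $\mathbb En_j\le1/q_j$. On $\mathcal E$ every favorable round increases the dimension, so $\sum_jn_j$ counts all rounds. Set $m_{\mathcal X}=\lceil6\sum_j1/q_j\rceil$. By Markov's inequality, the algorithm fails with probability at most $1/3$. It makes at most $2m_{\mathcal X}+kd$ queries.

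With $\beta=r-1$ and $\nu=\alpha d^\beta$, we have
$$m_{\mathcal X}\le Ck+C\sum_{i=1}^k\frac1{i\nu\log^\beta(e+1/(i\nu))}.\tag{D.1}$$
For $i\le\nu^{-2/3}$, the logarithm is at least $L(\alpha)/3$. For larger $i$, the summand is at most $\sqrt i$. Hence $m_{\mathcal X}\le C(k^2+\log(2k)/p_r(\alpha))$, which proves the first bound.

*Non-adaptive sampling.* Draw all centers in advance, and evaluate the $d$ coordinate differences at each. Run the algorithm with $\Delta_s(\xi,\phi)$ replaced by the inner product of $\phi$ with this vector of differences. The analysis is the same after increasing $I$. Dropping the logarithms in (D.1) shows that $(d+1)m_{\mathcal X}$ satisfies the stated bound.

*Approximation of $f$.* Take $\theta=\delta/2$, and let the rows of $\hat A$ be an orthonormal basis of $W$. The function $\hat g(y)=f(\hat A^Ty)$ lies in $\mathcal L^r$, and
$$|f(x)-\hat g(\hat Ax)|\le|A(x-P_Wx)|\le\delta/2.$$
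Local affine interpolation at mesh size $c_k\delta^{1/r}$ recovers $\hat g$ within $\delta/2$ from $C_k\delta^{-k/r}$ values. ∎

## Appendix E. Proof of Lemma 4

Let $\zeta'_{\ell,t}$, for $1\le\ell,t\le n$, be independent and uniform on $[-1,1]$. We generate the *real run* by giving a cell of level $\ell$ the coefficient $\zeta'_{\ell,t}$ if it is first visited at time $t$. This does not change the law of $(A,T)$.

The *ideal run* uses the same seed, widths and variables $\zeta'$. It answers the query $x_t$ by
$$\sum_{\ell=1}^n\epsilon_\ell\,\zeta'_{\ell,\pi_\ell(t)},\qquad \pi_\ell(t)=\min\{i\le t:|x_i-x_t|\le w_\ell\}.$$
The ideal run and the widths are jointly independent of $A$ and of the shifts $U_\ell$. Let $Q$ be the law of the ideal transcript. We bound four events, each defined using the queries of the ideal run.

**(a)** *For some $\ell$ and $i<t$, the distance $|x_i-x_t|$ lies in $[\gamma w_\ell,\sqrt k\,w_\ell/\gamma]$.*

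Fix $\ell$, and condition on everything except $j_\ell$. By induction on $t$, all queries are then determined by the sequence $(\pi_\ell(1),\dots,\pi_\ell(n))$, which has at most $n!$ possible values. All distances between queries therefore belong to a set of at most $n^2n!$ numbers that does not depend on $j_\ell$.

Since $\gamma<1/d$, the intervals for different values of $j_\ell$ are disjoint. Each of these numbers thus excludes at most one value of $j_\ell$. Summing over $\ell$, event (a) has probability at most $n^3n!/J\le n^3\gamma$.

**(b)** *For some $x_i\ne x_t$, we have $|A(x_i-x_t)|\le\gamma|x_i-x_t|$.* By (4.1), this has probability at most $n^2\gamma\sqrt d$.

**(c)** *At some level, some $Ax_t$ is off the plateau.* The shifts are uniform, so this has probability at most $n^2\gamma$.

**(d)** *For some $\ell,i,t$, we have $|x_i-x_t|<\gamma w_\ell$, but $Ax_i$ and $Ax_t$ lie in different cells of level $\ell$.* Each coordinate of the random grid separates such a pair with probability at most $\gamma$. So this has probability at most $n^3k\gamma$.

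Suppose that none of these events occurs. If $|x_i-x_t|\le w_\ell$, then (a) and (d) put the two images in one cell. If $|x_i-x_t|>w_\ell$, then (a) and (b) give $|Ax_i-Ax_t|>\sqrt k\,w_\ell$, so the cells differ. Thus $\pi_\ell(t)$ is the time of the first visit to the cell of $Ax_t$. All images lie on plateaus, so by induction on $t$ the two runs coincide. The four probabilities sum to at most $4n^3d\gamma$. ∎

## Appendix F. Proof of Lemma 5

Regard $A$ as part of the seed, so that the algorithm queries a function on $B^k$ at the points $Ax_t$. We may assume that these points are distinct. Indeed, instead of repeating a point, the algorithm can reuse the old answer and spend the query on an unused point from a fixed list. The original pair $(A,T)$ is a fixed function of the new transcript.

Let $h_\ell=\sum_{i\le\ell}\epsilon_iZ_i$. For a random profile $\varphi$ independent of the seed, let $P_\ell[\varphi]$ be the law of the seed and the first $\ell$ answers. We choose the levels one at a time, together with numbers $\eta_\ell>0$, so that
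$$\mathrm{TV}\big(P_\ell[h_\ell+u],P_\ell[h_\ell]\big)\le3n\ell\gamma\qquad\text{whenever }\|u\|_\infty\le\eta_\ell.\tag{F.1}$$
For $\ell=0$ this holds with $\eta_0=1$. Suppose that it holds for some $\ell<n$.

*Choice of the width.* The first $\ell+1$ query points are distinct, and they are functions of the seed and the first $\ell$ answers. Choose $b_{\ell+1}$ so small that, under $P_\ell[h_\ell]$, their pairwise distances exceed $\sqrt k\,b_{\ell+1}$ with probability at least $1-\gamma$.

Let $\mathcal F$ be the event that these points lie on the plateaus of distinct cells of level $\ell+1$. In the run on $h_\ell$, the points are independent of that level. So in this run $\mathbb P(\mathcal F^c)\le(n+1)\gamma$.

*Choice of the amplitude.* Choose $0<\epsilon_{\ell+1}\le\eta_\ell$ such that $\|\epsilon_{\ell+1}Z_{\ell+1}\|_{C^R}\le\kappa/n$ for every realization. This is possible because $w_{\ell+1}\ge b_{\ell+1}\gamma^{3J}$.

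Condition on all variables of level $\ell+1$. Since $|Z_{\ell+1}|\le1$, we may apply (F.1) with $u=\epsilon_{\ell+1}Z_{\ell+1}$. It follows that, in the run on $h_{\ell+1}$,
$$\mathbb P(\mathcal F^c)\le(n+1)\gamma+3n\ell\gamma.$$

*Coupling.* Put $\eta_{\ell+1}=\gamma\epsilon_{\ell+1}$ and let $\|u\|_\infty\le\eta_{\ell+1}$. Run the algorithm on $h_{\ell+1}$ and on $h_{\ell+1}+u$, with the same seed, the same lower levels, and the same $j_{\ell+1}$ and $U_{\ell+1}$. While the histories agree, couple the next answers maximally.

Suppose that the current point $y$ lies on the plateau of an unvisited cell of level $\ell+1$. The two answers are then conditionally uniform on intervals of length $2\epsilon_{\ell+1}$, centered at $h_\ell(y)$ and $h_\ell(y)+u(y)$. They differ with probability at most $\gamma$.

A first disagreement at any other point implies $\mathcal F^c$ for the run on $h_{\ell+1}$. The first $\ell+1$ answers therefore differ with probability at most
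$$n\gamma+(n+1)\gamma+3n\ell\gamma\le3n(\ell+1)\gamma.$$
This proves (F.1) for $\ell+1$. Take $\eta=\eta_n$. ∎

## Appendix G. Proofs of Theorems 2 and 3

Given a budget $n$ and $\varepsilon\in(0,1/4)$, take $\gamma=\varepsilon/(7n^3d)$. By Lemmas 4 and 5, whenever $\|u\|_\infty\le\eta$, the run on $(h+u)(A\,\cdot)$ satisfies
$$\mathrm{TV}\big(\mathrm{Law}(A,T),\ \mathrm{Law}(A)\otimes Q\big)\le\varepsilon.\tag{G.1}$$

**Proof of Theorem 2.** For part 1, apply Lemma 1(2) to $\frac12\mathcal G$. For small $\kappa$ it gives $\frac12\mathcal G^{R,\kappa}\subset\mathcal L^1$ and $\bar\alpha(\frac12\mathcal G^{R,\kappa})\ge\bar\alpha(\mathcal G)/8$. Now use Theorem 1.

For part 2, Lemma 1(1) gives $g_0\in\overline{\mathcal G}$ that is constant along a unit vector $v_0$. Fix $A_0\in\mathbb R^{k\times d}$ with $A_0A_0^T=I-v_0v_0^T$. Let
$$A=A_0+v_0a^T,$$
where $a$ is uniform on the unit sphere of $\ker A_0$. This kernel has dimension $d-k+1\ge3$. We have $AA^T=I$ and $|Av|^2=|A_0v|^2+(a\cdot v)^2$, so (1.1) implies (4.1). Also, $g_0(Ax)=g_0(A_0x)$ does not depend on $a$.

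Given an algorithm, modify it so that it adds $g_0(A_0x)$ to the answer at each query $x$. Construct $h$ and $\eta$ for the modified algorithm. Choose $g\in\mathcal G$ with $\|g-g_0\|_\infty\le\eta$, and put $u=g-g_0$. The modified algorithm on $(h+u)(A\,\cdot)$ behaves as the original does on $(g+h)(A\,\cdot)$, and $g+h\in\mathcal G^{R,\kappa}$.

We have $P_V=A_0^TA_0+aa^T$. If one output is correct within $1/4$ for both $a$ and $a'$, then $\sin\angle(a,a')\le1/2$. By (1.1), a fixed output is thus correct with probability at most $2^{-(d-k)}\le1/4$. By (G.1), the algorithm succeeds with probability at most $1/4+\varepsilon<2/3$. ∎

**Proof of Theorem 3.** Let $O$ be an open subset of $B^k$ with $\mu_k(O)>k\alpha$. Choose smooth functions $\psi_1,\dots,\psi_k$ with values in $[0,1]$ and disjoint compact supports in $O$, such that $\int\psi_i^2d\mu_k>\alpha$. Choose a smooth $1$-periodic $\varphi$ with $\max|\varphi'|<1$ such that
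$$\lambda_i:=\int_0^1\varphi'(t)^2dt\int\psi_i^2d\mu_k>\alpha\qquad\text{for all }i.$$
A smoothed triangle wave will do. Put $u_s(y)=s\sum_i\psi_i(y)\varphi(y_i/s)$. As $s\to0$,
$$\nabla u_s=\sum_i\psi_i(y)\varphi'(y_i/s)e_i+O(s).$$
By the Riemann–Lebesgue lemma, $H^{u_s}\to\operatorname{diag}(\lambda_i)$. So there is $\kappa\in(0,1/4]$ such that, for all small $s$ and all unit $v$,
$$|\nabla u_s|\le1-\kappa,\qquad\|v\cdot\nabla u_s\|_{L^2(O,\mu_k)}\ge\sqrt\alpha+\kappa.\tag{G.2}$$

Given an algorithm and a law for $A$, construct the mask with this $\kappa$ and $R=1$. Then take $u=u_s$ with $s$ so small that (G.2) holds and $\|u\|_\infty\le\min\{\eta,1/4\}$. By (G.2), every realization of $h+u$ belongs to $\mathcal S_\alpha$.

For part 1, let $O$ be the open ball and draw $A$ as in the preceding proof, with $g_0=0$. The success probability is again at most $1/4+\varepsilon$.

For part 2, let $A$ be uniformly distributed, with first row $a_1$. Then (4.1) holds. Put
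$$O=\{|y|<1,\ y_1<1-2\delta\},\qquad q=\tfrac12(4\delta)^{(d-1)/2}.$$
By (1.1), $\mu_k(O)\ge1-q>1/2\ge k\alpha$. Choose a smooth $b$ that vanishes on $(-\infty,1-2\delta]$, with $0\le b'\le2/3$ and $b(1)>\delta$. The supports of $u$ and $b(y_1)$ are disjoint, so both profiles
$$g_\pm(y)=h(y)+u(y)\pm b(y_1)$$
belong to $\mathcal S_\alpha$. The functions $g_\pm(A\,\cdot)$ differ by more than $2\delta$ at $a_1$.

By (G.1) and (1.1), the run on $(h+u)(A\,\cdot)$ queries the cap $\{a_1\cdot x\ge1-2\delta\}$ with probability at most $nq+\varepsilon$. If it does not, the runs on $g_+$ and $g_-$ both coincide with it, and at least one of them fails. Averaging over the sign gives
$$\tfrac23\le\tfrac12+\tfrac12(nq+\varepsilon).$$
Since $\varepsilon$ is arbitrary, $n\ge1/(3q)$. ∎

## Appendix H. Proof of Theorem 4

We use three families of profiles. The first two consist of functions $f_G$ indexed by a matrix $G$ with rows $G_i$, and we write $V_G$ for the corresponding $k$-dimensional space. The matrix has at most $k$ rows and $d'\ge0.99d$ columns. Its entries are independent $N(0,1/d')$ variables. All $o(1)$ terms below are uniform as $d\to\infty$.

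Call $G$ *regular* if its singular values lie in $[1/2,3/2]$ and every entry of $GG^T-I$ is at most $d^{-1/3}$ in absolute value. This has probability $1-o(1)$. The entrywise bound follows from Bernstein's inequality. By [4], the singular values lie within $\sqrt{k/d'}+u$ of $1$ except with probability $2e^{-d'u^2/2}$.

Only regular matrices contribute profiles to $\mathcal G$. They form a compact set, so these two families are closed.

Say that $W$ *captures* $G$ if $\operatorname{dist}(G_i,W)\le1/2$ for all $i$. A successful subspace algorithm with $\theta\le1/4$ captures $G$ with probability at least $2/3-o(1)$. For both families we will check that, for regular $G$ and $G'$,
$$V_{G'}\text{ does not capture }G\quad\Longrightarrow\quad\|f_G-f_{G'}\|_\infty\ge1/320.\tag{H.1}$$
An approximation algorithm with $\delta\le10^{-3}$ then also yields capture. To see this, fix a countable dense set of regular matrices, and output $V_{G'}$ for the first $G'$ in it with $\|f_{G'}-\hat f\|_\infty\le2\delta$. It therefore suffices to bound the probability of capture by $1/2$.

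### H.1. The term $kd$

Let $m=\lceil k/2\rceil$ and $d'=d-k+m$. Write $x=(u,v)\in\mathbb R^{k-m}\times\mathbb R^{d'}$. If $k$ is odd, set $u_m=1$. Define
$$f_G(u,v)=\frac14\sum_{i=1}^mu_i\,(G_i\cdot v),\qquad V_G=\mathbb R^{k-m}\oplus\operatorname{span}(G_i).$$
For regular $G$ we have $|f_G|\le1$, $|\nabla f_G|\le1$ and $\|\nabla^2f_G\|\le3/8$. The matrix $H^{f_G}$ is block diagonal and dominates $P_{V_G}/(64d)$. So the profile lies in $\mathcal L^r_\alpha$.

For (H.1), take $v$ orthogonal to the rows of $G'$, with $|v|=1/2$ and $G_i\cdot v>1/4$ for some $i$. Then $f_{G'}(\cdot,v)=0$. On the other hand, $|f_G(u,v)|\ge1/32$ at one of $u=\pm e_i/2$, or at $u=0$ when $k$ is odd and $i=m$.

Each answer has the form $\langle G,Q_t\rangle$, with a matrix $Q_t$ determined by the past. Given the transcript, the component of $G$ orthogonal to all $Q_t$ is still a centered isotropic Gaussian.

Let $W'$ be the projection of the output onto $\mathbb R^{d'}$. Consider the matrices that are orthogonal to all $Q_t$ and whose rows are orthogonal to $W'$. If $n\le kd/10$, they form a space of dimension at least $m(d'-k)-n\ge md'/2$. With probability $1-o(1)$, the projection of $G$ onto this space has squared Frobenius norm greater than $m/4$. This excludes capture.

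### H.2. The terms involving $\alpha$

Write $\beta=r-1$, $L=L(\alpha)$ and $p=p_r(\alpha)$. We choose an absolute constant $K_0\ge1$ below, and then a sufficiently small absolute constant $c_0$. If $p\ge c_0/k$, both $\log(2k)/p$ and $d/(Lp)$ are $O(kd)$, and Section H.1 suffices. So assume $p<c_0/k$.

Put $q=K_0p$, and define $z$ by $\mathbb P(|N(0,1)|>z)=q$. For small $c_0$ we have $z\ge2$. Moreover,
$$z^2\le2\log(1/q)\le2\min\{L,d^{1/4}\}.$$
Let $t=z/\sqrt d\le1/4$, take $G\in\mathbb R^{k\times d}$, and define
$$f_G(x)=\tfrac1{20}\operatorname{dist}\big(Gx,[-t,t]^k\big)^r.$$

*Smoothness and separation.* Let $\Pi$ be $Gx$ minus its projection onto the cube. It is a $1$-Lipschitz function of $Gx$. Almost everywhere,
$$\nabla f_G=\tfrac r{20}\,G^T|\Pi|^{\beta-1}\Pi,$$
which is read as $0$ when $\Pi=0$. For $\beta>0$, the map $y\mapsto|y|^{\beta-1}y$ is $\beta$-Hölder with constant at most $3$. Hence the profile lies in $\mathcal L^r$ when $G$ is regular. For (H.1), evaluate at a unit vector $x\perp V_{G'}$ with $G_i\cdot x>1/2$.

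*Conditioning.* Fix a regular $G$. Write $\xi=X/|X|$ with $X$ standard Gaussian, and put $N_i=G_i\cdot X$. Let $E_i$ be the event that
$$z+\frac2z\le N_i\le z+\frac3z,\qquad |N_j|\le z-\frac1z\ \ (j\ne i),\qquad\Big|\frac{|X|}{\sqrt d}-1\Big|\le d^{-1/3}.$$
We have $q\asymp e^{-z^2/2}/z$ and $z^2d^{-1/3}=o(1)$. So the first condition has probability at least $cq$.

Given such a value of $N_i$, each other $N_j$ has mean at most $1/z$ in absolute value and variance at most $1+d^{-1/3}$. It violates its condition with probability at most $\mathbb P(|N(0,1)|>z-3/z)\le Cq$. The last condition fails with probability at most $2e^{-cd^{1/3}}=o(q)$. Thus $\mathbb P(E_i)\ge cq$ once $kq$ is below an absolute constant.

The events $E_i$ are disjoint. On $E_i$, only the $i$-th coordinate of $G\xi$ leaves $[-t,t]$, and it does so by at least $1/(z\sqrt d)$. Therefore
$$H^{f_G}\succeq cq\,(z^2d)^{-\beta}\,G^TG\succeq c'K_0\,\alpha\,P_{V_G},$$
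where $c'$ does not depend on $K_0$ or $c_0$. Choose $K_0\ge1/c'$, and then choose $c_0$ so that $kq\le K_0c_0$ is small enough. The profile now lies in $\mathcal L^r_\alpha$.

*Adaptive algorithms.* Strengthen the oracle so that a query $x$ reveals every row with $|G_i\cdot x|>t$, together with its index. This determines $f_G(x)$. Given the past, the unrevealed rows are independent Gaussians conditioned on
$$\mathcal K=\{w:|w\cdot x_j|\le t\text{ for all earlier queries }x_j\}.$$

Šidák's inequality [15] states that, under a centered Gaussian measure, a symmetric slab is positively correlated with any intersection of symmetric slabs. Hence each unrevealed row is revealed by the next query with conditional probability at most $q$, independently of the others. After $n$ queries, the number of unrevealed rows therefore stochastically dominates a binomial variable with parameters $k$ and $(1-q)^n$. By the same inequality, $\mathcal K$ has Gaussian measure at least $(1-q)^n$.

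Let $n\le\log(2k)/(10q)$. Then $(1-q)^n\ge(2k)^{-1/5}$. So all rows are revealed with probability at most $\exp(-k(2k)^{-1/5})<0.42$. An unrevealed row is within $1/2$ of the output with conditional probability at most
$$(2k)^{1/5}\,\mathbb P(\chi^2_{d-k}\le d/4)=o(1).$$
Capture thus has probability less than $1/2$.

*Non-adaptive algorithms.* Let $n=\lfloor c_1d/(q\log(1/q))\rfloor$, where $c_1$ is a small absolute constant. Condition on the seed and on $G_2,\dots,G_k$. The answers are determined by the set $S=\{j:|G_1\cdot x_j|>t\}$ and the values $(G_1\cdot x_j)_{j\in S}$.

With probability at least $0.9$ we have $|S|\le10nq\le d/10$. There are at most $(e/(10q))^{10nq}\le e^{10c_1d}$ sets of at most this size. For each fixed such set, a $k$-dimensional space computed from the corresponding values is within $1/2$ of $G_1$ with probability at most
$$\mathbb P(\chi^2_{\lceil0.8d\rceil}\le d/4)\le e^{-cd}.$$
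By a union bound, capture has probability at most $0.1+o(1)$. Since $\log(1/q)\le L$, this gives the non-adaptive bound.

When $r=2$, this family can be made $C^\infty$. Replace each summand $(|y|-t)_+^2$ by a smooth even function that vanishes on $[-t,t]$ and has second derivative in $[0,2]$, equal to $2$ for $|y|\ge t+1/(2z\sqrt d)$. Only the constants change. So the bounds also hold for the $C^2$ class of [16].

### H.3. The term $\delta^{-k/r}$

The third family consists of all $g\in\mathcal L^r$ that agree with $|y|^2/8$ on $\{y_1\le1/2\}$. It is closed. By (1.1), its members have $\alpha(g)\ge1/(32d)$.

For $\delta\le c$, this family contains the functions $|y|^2/8\pm b_j$, where $b_1,\dots,b_N$ are smooth bumps of height $2\delta$ with disjoint supports and $N\ge c_k\delta^{-k/r}$. Fix $A$, and choose $j$ and the sign uniformly. The run on $|y|^2/8$ meets the support of $b_j$ with probability at most $n/N$. So the success probability is at most $1/2+n/(2N)$, which forces $n\ge N/3$.

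Let $\mathcal G$ be the union of the families used. The largest of the lower bounds is at least a third of their sum. ∎

## Appendix I. Proof of Proposition 1

Let $F$ be the Cantor function of the symmetric Cantor set in $[0,1]$ with ratio $\vartheta=2^{-1/r}$, extended by $0$ on $[-1,0]$. It is $r$-Hölder, and $F(\vartheta^j)=2^{-j}$ gives $F(t)\ge t^r/2$. Its maximal intervals of constancy $I$ cover almost all of $[-1,1]$.

Put $\varrho=(1+r)/2$, so that $2\vartheta^\varrho<1$. Let $K$ be an interval of length $\sigma\in(\vartheta^{i+1},\vartheta^i]$. It meets at most three construction intervals of generation $i$, and at most four intervals of constancy outside them. Hence
$$\sum_I|I\cap K|^\varrho\le4\sigma^\varrho+3\sum_{j\ge i}2^{j-i}\vartheta^{j\varrho}\le C_r\sigma^\varrho.\tag{I.1}$$

Let $w$ be uniform on $B^d$, let $f(x)=F(w\cdot x)$, and fix the seed. Almost surely, the answer at $x\ne0$ only identifies the interval $I$ containing $w\cdot x$. So there are countably many transcripts, and given the past, $w$ is uniform on a convex body.

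By the Brunn–Minkowski inequality, $w\cdot x$ then has a log-concave density. A log-concave density with mean $t_0$ and standard deviation $\sigma$ is at most $C\sigma^{-1}e^{-c|t-t_0|/\sigma}$. Split the line into intervals of length $\sigma$ and apply (I.1) to each. This gives
$$\sum_I\mathbb P(w\cdot x\in I\mid\text{past})^\varrho\le C_r,$$
where we may take $C_r\ge2$. By induction, $\sum_T\mathbb P(T)^\varrho\le C_r^n$.

By (1.1), a fixed output is correct with probability at most $\theta^{d-1}$. The success probability is therefore at most
$$\sum_T\min\{\mathbb P(T),\theta^{d-1}\}\le C_r^n\,\theta^{(d-1)(1-\varrho)}.$$
The profile belongs to $\mathcal G$ whenever $|w|\ge1/2$, which has probability at least $7/8$. A valid algorithm thus succeeds with probability greater than $1/2$. This forces $n\ge1$, and then $n\ge c_rd\log(1/\theta)$. ∎
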